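\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\fem}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof that CNNs Match Adaptive Finite Elements\\ for Parametric PDEs}
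\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Sch\"utte and Eigel that a convolutional neural network (CNN) attains, up to $\varepsilon$, the $H^1$ error of an adaptive finite element method for the parametric diffusion equation. The adaptive loop is not emulated. Instead, the network approximates the $H^1$ projection of the solution onto the finest of the $L$ levels, which no adaptive method on these levels can improve on. It repeats one linear update on a single image holding all levels. This takes $\mathcal{O}(L^2\log(\varepsilon^{-1}))$ parameters, which removes the number of adaptive iterations from the original bound and covers every marking strategy.
\end{abstract}

\section{Introduction}

Neural networks are widely used as surrogates for parameter-dependent partial differential equations (PDEs). Bounds on their size are often obtained by rewriting a numerical method as a network. This has been done for reduced basis methods in~\cite{KPRS}, for sparse iterative solvers in~\cite{DMU} and for optimal control problems in~\cite{KS}. For CNNs the natural method is multigrid, see~\cite{HX}.

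Two works are closest to this one. Hei\ss, G\"uhring and Eigel~\cite{HGE} approximate V-cycles on uniform meshes by U-Nets. Sch\"utte and Eigel~\cite{SE} extend this to an adaptive finite element method (AFEM) by building networks for a local multigrid solver, an error estimator, the marking and the refinement. We give a simpler proof of their main result~\cite[Theorem~1.1]{SE}.

\subsection{Best approximation approach}

For parameters $\by\in\Gamma\subset\R^{\mathbb N}$ and a unit square $D$, let $u(\cdot,\by)\in H^1_0(D)$ be the weak solution of
\begin{equation}\label{eq:pde}
-\nabla\cdot(\kappa(\cdot,\by)\nabla u(\cdot,\by))=f\qquad\text{in }D.
\end{equation}
The network receives the nodal values $\bk_\by,\bff$ of the data, and $\fem$ turns finite element coefficients into functions. In the setting of~\cite{SE}, recalled in Sections~\ref{sec:fem} and~\ref{sec:cnn}, the statement is the following.

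\begin{theorem}[Sch\"utte and Eigel]\label{thm:SE}
Let $0<\mathfrak c\le\kappa\le\mathfrak C$ and $\varepsilon\in(0,\frac12]$. Let $\mathrm{AFEM}(V_1,K)$ be the result of $K$ adaptive iterations with threshold marking on at most $L$ levels. For fixed $c>0$ set $c_L=\frac{cL}{1+cL}$. Some CNN $\Psi$ with $\mathcal O(LK\log(\varepsilon^{-1})/\log(c_L^{-1}))$ parameters satisfies, for all $\by\in\Gamma$,
\[
\norm{u(\cdot,\by)-\fem(\Psi(\bk_\by,\bff))}_{H^1(D)}\le\norm{u(\cdot,\by)-\fem(\mathrm{AFEM}(V_1,K))}_{H^1(D)}+\varepsilon .
\]
\end{theorem}

The condition $\varepsilon\le\frac12$ only keeps the logarithm away from zero.

Whatever the AFEM marks, its output lies in the uniform space $U_L$ of level $L$. It is therefore enough to approximate the $H^1$ projection of $u$ onto $U_L$. The Galerkin solution in $U_L$ would not do, because it is optimal in the energy norm and only quasi-optimal in $H^1$. We thus call one solver twice: first for~\eqref{eq:pde} on a level $J=L+\mathcal O(\log(\varepsilon^{-1}))$, and then for the projection.

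V-cycles on $J$ levels would give a bound quadratic in $\log(\varepsilon^{-1})$. We avoid this by placing all levels in one image and updating them simultaneously, so that each step costs $\mathcal O(1)$ parameters.

\subsection{Main contributions}

The proof consists of two classical estimates for hat functions, one induction, and the translation of one update formula into convolutions. It needs no estimator, marking or refinement network and no Heaviside activation. The local index sets, sparse convolutions and Xu--Zikatanov identity of~\cite{SE} are not needed either. Only textbook finite element facts are used without proof. The resulting Theorem~\ref{thm:best} is stronger than Theorem~\ref{thm:SE}, since one network serves all $K$ and all marking strategies.

The ingredients have earlier sources. Iterating on the hat functions of all levels is Griebel's view~\cite{Gr} of the BPX method~\cite{BPX}, and Lemma~\ref{lem:est} adapts standard estimates, see~\cite{Xu,Ys}. Relaxing all grids concurrently goes back to~\cite{GvR}. Our auxiliary vectors follow the recursions of~\cite[Section~3.1]{SE}, here advanced simultaneously. The induction on ratios of residuals is borrowed from asynchronous optimization~\cite{LW}, and packing scales into one image is known in computer vision~\cite{DF,Ia}. Grid transfers and stencils are written as convolutions as in~\cite{HGE}, and products as difference quotients as in~\cite{GR,LTR}.

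\subsection{Structure of the paper}

Section~\ref{sec:fem} fixes the discretization, Section~\ref{sec:solver} introduces the iteration and Section~\ref{sec:cnn} defines the networks. The expressivity results are stated in Section~\ref{sec:expr} and discussed in Section~\ref{sec:out}. Appendices~\ref{app:conv} and~\ref{app:cnn} contain the proofs for the iteration and for the networks.

\section{Finite element setting and notation}\label{sec:fem}

\subsection{Problem setting}

After a translation, $D=(1,2)^2$. Fix an integer $h_1^{-1}\ge2$ and put $h_j=2^{1-j}h_1$. The mesh $\T_j$ consists of squares of side $h_j$ cut along parallel diagonals. Let $S_j$ be the space of continuous piecewise linear functions on $\T_j$, and let $U_j=S_j\cap H^1_0(D)$.

As in~\cite[Sections~2.2 and~5.1]{SE}, the data are identified with their interpolants on level $L$. Thus
\[
\kappa(\cdot,\by),\,f\in S_L,\qquad \mathfrak c\le\kappa\le\mathfrak C,
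\]
see also Remark~\ref{rem:data}. Constants hidden in $\lesssim$ and $\simeq$ depend only on $\mathfrak c,\mathfrak C,h_1$ and an upper bound for $\norm f_{L^2}$. For example, $\norm{\nabla\kappa(\cdot,\by)}_{L^\infty}\lesssim2^L$. The Euclidean norm is denoted by $|\cdot|$, and matrices carry the spectral norm.

The AFEM of~\cite{SE} starts from $V_1=U_1$ and adds hat functions of levels at most $L$. We use only the consequence
\begin{equation}\label{eq:afem}
\fem(\mathrm{AFEM}(V_1,K))\in U_L .
\end{equation}

\subsection{Hat functions}

Let $\varphi$ be the hat function at the origin for the corresponding triangulation with nodes $\Z^2$. Put $\varphi^j_i(\xi)=\varphi(\xi/h_j-i)$ for $i\in\Z^2$. The nodal basis of $U_j$ is indexed by
\[
\I_j=\Z^2\cap(h_j^{-1},2h_j^{-1})^2 .
\]
Owing to the position of $D$, \emph{the sets $\I_j$ are pairwise disjoint}. Let $\N=\{-1,0,1\}^2$. If $i\in\I_j$ and $p\in\N$, then $2i+p\in\I_{j+1}$, and $i+p$ lies in no $\I_k$ with $k\ne j$. Comparing nodal values gives
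\begin{equation}\label{eq:ref}
\varphi^j_i=\sum_{p\in\N}\lambda_p\,\varphi^{j+1}_{2i+p},\qquad\lambda_p=\varphi(p/2).
\end{equation}

\subsection{Standard estimates}

If $v\in U_j$ has nodal vector $\bv$, scaling to a reference triangle shows
\begin{equation}\label{eq:scale}
\begin{aligned}
\norm v_{L^2}&\simeq h_j|\bv|,&\sum_{T\in\T_j}\norm v_{L^2(\partial T)}^2&\lesssim h_j|\bv|^2,\\
\norm v_{H^1}&\lesssim|\bv|,\qquad&\sum_{T\in\T_j}\norm{\nabla(v|_T)}_{L^2(\partial T)}^2&\lesssim h_j^{-1}|\bv|^2 .
\end{aligned}
\end{equation}
The $H^2$ regularity of the Dirichlet Laplacian on a convex polygon and the interpolation estimate give, see~\cite[Chapter~II]{Br},
\begin{equation}\label{eq:approx}
\min_{v\in U_j}\norm{z-v}_{H^1}\lesssim h_j\norm{\Delta z}_{L^2}\qquad\text{if }z\in H^1_0(D),\ \Delta z\in L^2(D).
\end{equation}

\section{Solving on all grids simultaneously}\label{sec:solver}

Fix $J\ge L$ and a linear functional $\ell$ on $U_J$. Consider
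\[
b(v,w)=\int_D\alpha\nabla v\cdot\nabla w+\mu vw,\qquad(\alpha,\mu)=(\kappa(\cdot,\by),0)\ \text{ or }\ (1,1).
\]
The first choice belongs to~\eqref{eq:pde} and the second to the $H^1$ projection. In both cases $\norm v_b:=b(v,v)^{1/2}\simeq\norm v_{H^1}$ on $H_0^1(D)$. We seek $v^*\in U_J$ with $b(v^*,\cdot)=\ell$ on $U_J$.

Let $\I=\I_1\cup\dots\cup\I_J$ and write $\varphi_i=\varphi_i^j$ for $i\in\I_j$. For $\bx\in\R^\I$ define
\[
\fem\bx=\sum_{i\in\I}\bx_i\varphi_i,\qquad A=(b(\varphi_i,\varphi_{i'}))_{i,i'\in\I},\qquad\bl=(\ell(\varphi_i))_{i\in\I}.
\]
The matrix $A$ is symmetric and may be singular. Split it as $A=\sum_{t\ge0}A_t$, where $A_t$ keeps the entries whose two levels differ by exactly $t$.

The prolongation $P:\R^\I\to\R^\I$ maps the unit vector $\mathbf e_i$ to $\sum_p\lambda_p\mathbf e_{2i+p}$ if $i\notin\I_J$, and to zero if $i\in\I_J$. By~\eqref{eq:ref}, $P^t$ rewrites a function of level $j$ in the basis of level $j+t$ if $j+t\le J$, and it gives zero otherwise. Hence $A_0P^t$ is the part of $A_t$ that maps coarser to finer levels, and by symmetry
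\begin{equation}\label{eq:At}
A_t=A_0P^t+(P^\intercal)^tA_0\qquad(t\ge1).
\end{equation}

\begin{definition}[Simultaneous multilevel iteration]
Starting from $\bx^0=\tilde\bx^0=\bar\bx^0=0$, set
\begin{equation}\label{eq:iter}
\begin{aligned}
\bx^{n+1}&=\bx^n+\omega\bigl(\bl-A_0(\bx^n+\tilde\bx^n)-\bar\bx^n\bigr),\\
\tilde\bx^{n+1}&=P(\bx^n+\tilde\bx^n),\qquad\bar\bx^{n+1}=P^\intercal(A_0\bx^n+\bar\bx^n).
\end{aligned}
\end{equation}
\end{definition}

Put $\bx^n=0$ for $n<0$. Unrolling the second line gives $\tilde\bx^n=\sum_{t\ge1}P^t\bx^{n-t}$ and $\bar\bx^n=\sum_{t\ge1}(P^\intercal)^tA_0\bx^{n-t}$. By~\eqref{eq:At}, the first line therefore reads
\begin{equation}\label{eq:delay}
\bx^{n+1}=\bx^n+\omega\bs^n,\qquad\bs^n:=\bl-\sum_{t\ge0}A_t\bx^{n-t}.
\end{equation}
This is the Richardson iteration, except that levels at distance $t$ see each other $t$ steps late. Distant levels interact weakly, so the rate does not depend on $J$.

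\begin{theorem}[Convergence]\label{thm:conv}
There are $\theta,\gamma>0$, depending only on $\mathfrak c,\mathfrak C,h_1$, such that for $\omega=\theta/L^2$
\[
\norm{v^*-\fem\bx^m}_b\le\exp(-\gamma m/L^2)\norm{v^*}_b\qquad\text{for all }m\ge0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:conv}.

\section{CNNs for finite element coefficients}\label{sec:cnn}

An \emph{image} is a real array indexed by a rectangle in $\Z^2$, its \emph{window}, and is read as zero outside. For a kernel $k\in\R^\N$, the vanilla, $2$-strided and $2$-transpose strided convolutions are
\[
(\bx*k)_i=\sum_{p\in\N}k_p\bx_{i+p},\qquad(\bx*^{\rm s}k)_i=\sum_{p\in\N}k_p\bx_{2i+p},\qquad(\bx*^{\rm t}k)_i=\sum_{i':\,i-2i'\in\N}k_{i-2i'}\bx_{i'} .
\]

\begin{definition}[CNN and product network]
A \emph{CNN} $\Psi$ computes a finite list of images, beginning with its inputs. Each further image is either the activation $\sigma$ applied entrywise to an earlier image, or a scalar bias plus a sum of convolutions of earlier images, evaluated on a prescribed window. The size $M(\Psi)$ counts all kernel entries and biases, including zeros and repetitions. A \emph{product network} uses, instead of $\sigma$, entrywise products $\odot$ of two images with the same window, each counted as one parameter.
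\end{definition}

Using earlier images amounts to the skip connections of a U-Net, and prescribing windows amounts to zero padding and cropping. The next assumption is implied by the one in~\cite[Section~5]{SE}.

\begin{assump}[Activation function]
The function $\sigma$ is $C^2$ near some point $\tau$ with $\sigma''(\tau)\ne0$.
\end{assump}

\begin{lemma}[Removing products]\label{lem:prod}
On a bounded set of inputs, every product network $\Phi$ is a uniform limit of CNNs of size $\lesssim M(\Phi)$.
\end{lemma}

\begin{proof}
As $\delta\to0$,
\[
\frac{\sigma(\tau+\delta s+\delta t)-\sigma(\tau+\delta s)-\sigma(\tau+\delta t)+\sigma(\tau)}{\delta^2\sigma''(\tau)}
=\int_0^s\!\!\int_0^t\frac{\sigma''(\tau+\delta s'+\delta t')}{\sigma''(\tau)}\,dt'ds'\longrightarrow st
\]
uniformly for bounded $s,t$. Replace each product by the left-hand side, which has a fixed number of parameters. By induction along the list, every image stays bounded and converges uniformly.
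\end{proof}

The \emph{nodal image} of a finite element function of level $j$ holds at pixel $i$ its value at the node $h_ji$. The \emph{load image} of a functional $\ell$ is $(\ell(\varphi^j_i))_{i\in\I_j}$. By~\eqref{eq:ref}, applying $*^{\rm t}\lambda$ \emph{prolongs} a nodal image from level $j$ to $j+1$, and applying $*^{\rm s}\lambda$ \emph{restricts} a load image from level $j+1$ to $j$.

\section{Expressivity results}\label{sec:expr}

\subsection{Representation of the solver}

Since the $\I_j$ are disjoint, a vector in $\R^\I$ is a single image. The map $i\mapsto2i$ moves every level to the next one, so one convolution performs all grid transfers in a given direction.

\begin{theorem}[Solver network]\label{thm:solver}
For $J\ge L$, $m\in\mathbb N$ and $\mu\in\{0,1\}$ there is a product network of size $\lesssim J+m$ that maps the nodal image of $\alpha$ on level $L$ and the load image of $\ell$ on level $J$ to the nodal image of $\fem\bx^m\in U_J$. Its weights do not depend on $\alpha$ or $\ell$.
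\end{theorem}

\subsection{Comparison with the AFEM}

Two calls of the solver give the main estimate.

\begin{theorem}[Best approximation]\label{thm:best}
Let $\Pi$ be the $H^1(D)$-orthogonal projection onto $U_L$, and let $\varepsilon\in(0,\frac12]$. There is a CNN $\Psi$ with output in $\R^{\I_L}$ and $M(\Psi)\lesssim L^2\log(\varepsilon^{-1})$ such that
\[
\norm{\Pi u(\cdot,\by)-\fem(\Psi(\bk_\by,\bff))}_{H^1}\le\varepsilon\qquad\text{for all }\by\in\Gamma .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:cnn}.

\begin{proof}[Proof of Theorem~\ref{thm:SE}]
Take $\Psi$ from Theorem~\ref{thm:best}. Its error is at most $\norm{u-\Pi u}_{H^1}+\varepsilon$. By~\eqref{eq:afem}, $\norm{u-\Pi u}_{H^1}$ is at most the error of the AFEM. Finally, $\log(c_L^{-1})\le1/(cL)$ gives $L^2\le c^{-1}LK/\log(c_L^{-1})$.
\end{proof}

\begin{remark}[Data error]\label{rem:data}
The data error, which is neglected in~\cite{SE}, is easily tracked. For data outside $S_L$, let $u^\flat$ solve~\eqref{eq:pde} with the interpolated data. Then $\norm{u-\Pi u^\flat}_{H^1}\le\norm{u-\Pi u}_{H^1}+\norm{u-u^\flat}_{H^1}$. So Theorem~\ref{thm:SE} holds with the additional term $\norm{u-u^\flat}_{H^1}$.
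\end{remark}

\section{Outlook}\label{sec:out}

Theorem~\ref{thm:SE} concerns accuracy and the number of parameters, and we have seen that neither requires adaptivity inside the network. It does not concern the cost of an evaluation. Our hidden images have of the order of $4^J$ pixels, whereas the masked U-Nets of~\cite{SE} are designed for sparse images and also return an error estimator. A bound on the number of active pixels in terms of the adaptive degrees of freedom would capture this benefit. It would also be of interest to know whether the factor $L^2$ can be lowered.

\appendix

\section{Proof of convergence of the simultaneous iteration}\label{app:conv}

Set $q=2^{1/(4L)}$, so that $1-q^{-1}\simeq L^{-1}$.

\begin{lemma}[Stable splitting and decay of interactions]\label{lem:est}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every $v\in U_J$ equals $\fem\bz$ for some $\bz\in\R^\I$ with $|\bz|\lesssim\norm v_b$.
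\item $\norm{A_t}\lesssim q^{-2t}$ for all $t\ge0$. In particular, $\norm A\lesssim L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $v=v_1+\dots+v_J$, where $v_j\in U_j$ is orthogonal to $U_{j-1}$ with respect to $(\nabla\cdot,\nabla\cdot)_{L^2}$, and $U_0=\{0\}$. For $j\ge2$ let $z\in H^1_0(D)$ solve $-\Delta z=v_j$, and let $z'\in U_{j-1}$ be its approximation from~\eqref{eq:approx}. Then
\[
\norm{v_j}_{L^2}^2=(\nabla(z-z'),\nabla v_j)_{L^2}\lesssim h_j\norm{v_j}_{L^2}\norm{\nabla v_j}_{L^2}.
\]
Thus $\norm{v_j}_{L^2}\lesssim h_j\norm{\nabla v_j}_{L^2}$. For $j=1$ this is Friedrichs' inequality. Let $\bz$ collect the nodal vectors of the $v_j$. By~\eqref{eq:scale} and orthogonality, $|\bz|^2\lesssim\sum_j\norm{\nabla v_j}_{L^2}^2=\norm{\nabla v}_{L^2}^2$.

(ii) Let $v\in U_j$ and $w\in U_{j+t}$ have nodal vectors of length one. By~\eqref{eq:scale}, $|b(v,w)|\lesssim1$. Since $v$ is affine on each $T\in\T_j$ and $\alpha$ is Lipschitz, integration by parts gives
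\[
b(v,w)=\int_D(\mu v-\nabla\alpha\cdot\nabla v)\,w+\sum_{T\in\T_j}\int_{\partial T}\alpha\,\partial_\nu(v|_T)\,w .
\]
The edges of $\T_j$ are unions of edges of $\T_{j+t}$, and $\norm{\nabla\alpha}_{L^\infty}\lesssim2^L$. Hence the Cauchy--Schwarz inequality and~\eqref{eq:scale} yield
\[
|b(v,w)|\lesssim2^Lh_{j+t}+(h_{j+t}/h_j)^{1/2}\lesssim2^{L-t/2}.
\]
Together, $|b(v,w)|\lesssim\min\{1,2^{L-t/2}\}\le(2^{L-t/2})^{1/L}=2q^{-2t}$. This bounds the norm of each block of $A_t$, and $A_t$ consists of at most two block diagonals. Summing over $t$ gives $\norm A\lesssim L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\br^n=\bl-A\bx^n$ be the residual without delay. We claim that, for small $\theta$ and all $n\ge0$,
\begin{equation}\label{eq:ind}
|\bs^n-\br^n|\le\tfrac12|\br^n|\qquad\text{and}\qquad|\br^n|\le q|\br^{n+1}| .
\end{equation}
Suppose this holds for all indices below $n$. Then $|\bs^k|\le2|\br^k|\le2q^{n-k}|\br^n|$ for $0\le k<n$. Summing at most $t$ steps of~\eqref{eq:delay} gives $|\bx^n-\bx^{n-t}|\le2\omega tq^t|\br^n|$. By Lemma~\ref{lem:est}(ii),
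\[
|\bs^n-\br^n|=\Bigl|\sum_{t\ge1}A_t(\bx^n-\bx^{n-t})\Bigr|\lesssim\omega\sum_{t\ge1}tq^{-t}\,|\br^n|\lesssim\omega L^2|\br^n|=\theta|\br^n| .
\]
For small $\theta$ this proves the first inequality in~\eqref{eq:ind}. It follows that
\[
|\br^{n+1}-\br^n|=\omega|A\bs^n|\lesssim\theta L^{-1}|\br^n| .
\]
For small $\theta$ the left-hand side is thus at most $(1-q^{-1})|\br^n|$, which proves the second inequality. The hidden constants, and hence $\theta$, are independent of $n$, $L$ and $J$.

The error $e^n=v^*-\fem\bx^n$ satisfies $b(e^n,\fem\bz)=\br^n\cdot\bz$ for all $\bz\in\R^\I$. By~\eqref{eq:ind}, $\br^n\cdot\bs^n\ge\frac12|\br^n|^2$ and $|\bs^n|\le2|\br^n|$. Decreasing $\theta$ so that $\omega\norm A\le\frac18$, we obtain
\[
\norm{e^{n+1}}_b^2=\norm{e^n}_b^2-2\omega\,\br^n\cdot\bs^n+\omega^2\,\bs^n\cdot A\bs^n\le\norm{e^n}_b^2-\tfrac\omega2|\br^n|^2 .
\]
Now write $e^n=\fem\bz$ as in Lemma~\ref{lem:est}(i). Then $\norm{e^n}_b^2=\br^n\cdot\bz\lesssim|\br^n|\,\norm{e^n}_b$, so $\norm{e^n}_b\lesssim|\br^n|$. Therefore $\norm{e^{n+1}}_b^2\le(1-2\gamma/L^2)\norm{e^n}_b^2$ for a constant $\gamma>0$. Since $e^0=v^*$, the theorem follows.
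\end{proof}

\section{Proofs of the expressivity results}\label{app:cnn}

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
The network has three parts.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Assembly.} For $p\in\N$ define the stencil image $g_p^j(i)=b(\varphi_i^j,\varphi_{i+p}^j)$ on the window $\I_j$. For $p\notin\N$ the same formula gives $g^j_p=0$. Prolong $\alpha$ to level $J$ and call its nodal values $\alpha_i$. For $i\in\I_J$ the support of $\varphi_i^J$ lies in $\overline D$, so translation invariance gives
\[
g_p^J(i)=\sum_{p'\in\N}\alpha_{i+p'}\int_{\R^2}\varphi^J_{p'}\,\nabla\varphi^J_0\cdot\nabla\varphi^J_p+\mu\int_{\R^2}\varphi^J_0\varphi^J_p .
\]
This is a vanilla convolution with bias. For $j<J$, \eqref{eq:ref} gives
\[
g_p^j(i)=\sum_{p',p''\in\N}\lambda_{p'}\lambda_{p''}\,g^{j+1}_{2p+p''-p'}(2i+p'),
\]
which is a sum of strided convolutions of the nine stencil images of level $j+1$. The load images of all levels are obtained by restriction. The indicator of $\I_j$ is the bias $1$ on the window $\I_j$.

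Sum each of these families over $j$ on the window $W=\Z^2\cap[-2/h_J,2/h_J]^2$. This produces $g_p=\sum_jg_p^j$, the vector $\bl$ and the indicator $\chi$ of $\I$, with $\lesssim J$ parameters in total.

\item \textbf{Iteration.} Regard $\bx\in\R^\I$ as an image on $W$ that vanishes outside $\I$. On $W$,
\[
A_0\bx=\sum_{p\in\N}g_p\odot\bx_{\cdot+p},\qquad P\bx=\bx*^{\rm t}\lambda,\qquad P^\intercal\bx=\chi\odot(\bx*^{\rm s}\lambda).
\]
The first identity holds because pixels of different levels are never adjacent. The other two hold because, for $i\in\I_j$ and $p\in\N$, the pixel $2i+p$ lies in $\I_{j+1}\subset W$ if $j<J$ and outside $W$ if $j=J$. Shifts are vanilla convolutions, so each of the $m$ steps~\eqref{eq:iter} costs $\lesssim1$ parameters.

\item \textbf{Output.} Set $\bz_1=\bx^m$ on the window $\I_1$, and $\bz_{j+1}=\bz_j*^{\rm t}\lambda+\bx^m$ on the window $\I_{j+1}$. Then $\bz_J$ is the nodal image of $\fem\bx^m$. This costs $\lesssim J$ parameters.\qedhere
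\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
We omit $\by$, on which no weight below depends. Let $J\ge L$ and $m\in\mathbb N$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Solve.} Prolong $\bff$ to level $J$. A vanilla convolution with the kernel $\bigl(\int_{\R^2}\varphi^J_0\varphi^J_p\bigr)_p$ gives the load image of $(f,\cdot)_{L^2}$. Apply Theorem~\ref{thm:solver} with $(\alpha,\mu)=(\kappa,0)$ and call the result $v\in U_J$.

The energy estimate gives $\norm u_{H^1}\lesssim1$. Since $\kappa$ is Lipschitz, \eqref{eq:pde} implies $-\Delta u=(f+\nabla\kappa\cdot\nabla u)/\kappa$, so $\norm{\Delta u}_{L^2}\lesssim2^L$. Here $v^*$ is the $b$-orthogonal projection of $u$ onto $U_J$. Hence~\eqref{eq:approx} and Theorem~\ref{thm:conv} give
\[
\norm{u-v}_{H^1}\lesssim2^{L-J}+\exp(-\gamma m/L^2),\qquad\norm v_{H^1}\lesssim1 .
\]

\item \textbf{Project.} A vanilla convolution of the nodal image of $v$ with the kernel $\bigl((\varphi^J_0,\varphi^J_p)_{H^1(\R^2)}\bigr)_p$ gives the load image of $(v,\cdot)_{H^1}$ on level $J$. Restrict it to level $L$. Apply Theorem~\ref{thm:solver} with $L$ in place of $J$ and $(\alpha,\mu)=(1,1)$, supplying $\alpha$ by a bias, and call the result $w\in U_L$. Now $v^*=\Pi v$, so Theorem~\ref{thm:conv} gives
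\[
\norm{\Pi u-w}_{H^1}\le\norm{u-v}_{H^1}+\norm{\Pi v-w}_{H^1}\lesssim2^{L-J}+\exp(-\gamma m/L^2).
\]
\end{enumerate}
Choose $J=L+\lceil C\log(\varepsilon^{-1})\rceil$ and $m=\lceil CL^2\log(\varepsilon^{-1})\rceil$. Since $\varepsilon\le\frac12$, a sufficiently large constant $C$ ensures $\norm{\Pi u-w}_{H^1}\le\varepsilon/2$. The product network computing $w$ has size $\lesssim J+m\lesssim L^2\log(\varepsilon^{-1})$.

The inputs $(\bk_\by,\bff)$ form a bounded set, and all norms on $U_L$ are equivalent. Lemma~\ref{lem:prod} therefore gives a CNN $\Psi$ of comparable size with $\norm{w-\fem(\Psi(\bk_\by,\bff))}_{H^1}\le\varepsilon/2$ for all $\by\in\Gamma$.
\end{proof}

\end{document}
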